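# ON THE SAMPLE SIZE RATIOS AT WHICH THE TWO SAMPLE PIVOT IS ASYMPTOTICALLY STANDARD NORMAL

Claude

*Autonomous unpublished manuscript*

When two random samples depend on each other, the usual pivot for the difference of their means can be asymptotically standard Normal at one limiting ratio of the sample sizes and not at another. We determine the possible sets of valid ratios. For jointly stationary samples, validity at two ratios forces the sample means to be asymptotically uncorrelated in every design, unless the ratios satisfy an explicit resonance condition. If the joint limit laws of the means are Normal, the pivot is then valid in every design. The ratios 1:1 and 3:1 suffice for this conclusion, whereas 1:1, 2:1, and 1:2 together do not. In this setting we list all sets of valid ratios; each is finite or contains every ratio. If either stationarity or Normality of the limit laws is dropped, every closed set occurs.

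**1. Introduction.** This note asks what the validity of the two sample pivot at some allocation ratios says about its validity at the others. For $i=1,2$, assume that

$$\{X_{i,j}:j\ge1\}\text{ is iid, with mean }\mu_i\text{ and variance }\sigma_i^2\in(0,\infty),\tag{1}$$

and call a joint distribution of the two sequences a *coupling*. In the *design* $(n_1,n_2)$ one observes the first $n_i$ terms of the $i^{\rm th}$ sequence, with sample mean $\bar X_i$ and sample variance $S_i^2$, and bases inference on

$$W_{n_1,n_2}=\frac{\bar X_1-\bar X_2-(\mu_1-\mu_2)}{\sqrt{S_1^2/n_1+S_2^2/n_2}}\tag{2}$$

(taken to be 0 if the denominator vanishes). Let $F_{n_1,n_2}$ be the law of (2). Put $Y^{(i)}_{n_i}=\sqrt{n_i}(\bar X_i-\mu_i)/\sigma_i$, and let $H_{n_1,n_2}$ and $\rho_{n_1,n_2}$ be the joint law and the correlation of these two variables. With $\Phi$ denoting the standard Normal law, Majumdar and Majumdar (2017a) study the double limits

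$$\lim_{n_1,n_2\to\infty}F_{n_1,n_2}=\Phi,\tag{3}$$

$$\lim_{n_1,n_2\to\infty}H_{n_1,n_2}=\Phi\times\Phi.\tag{4}$$

They show that (4) implies (3), which frees the pivot from the customary requirement that $n_1/n_2$ converge. When the pairs $(X_{1,j},X_{2,j})$ are independent, Majumdar and Majumdar (2017b, Theorem 1) show that both limits are equivalent to $\rho_{n,n}\to0$. For independent pairs, therefore, the balanced design decides the matter for all designs.

Say that a double sequence *converges at the ratio* $\delta\in(0,\infty)$ if it has one and the same limit along all sequences of designs with $n_1,n_2\to\infty$ and $n_1/n_2\to\delta$. The set of *valid ratios* of a coupling is

$$V=\{\delta\in(0,\infty):F_{n_1,n_2}\to\Phi\text{ at the ratio }\delta\}.\tag{5}$$

By Lemma 1 below, (3) says that $V=(0,\infty)$. Which other sets can $V$ be, and which ratios must be checked in order to conclude (3)? We know of no earlier treatment of these questions.

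For jointly stationary samples the answer is arithmetic. Proposition 1 and Corollary 1 show that two ratios determine the asymptotic correlation at all ratios, unless they are *resonant*. No mixing condition and no moment beyond the second is assumed. Proposition 2 analyzes resonance; for instance, 1 and $\delta>1$ are resonant exactly when $\log(\delta-1)/\log\delta$ is rational. Proposition 3 lists the sets $V$ of all stationary couplings whose joint limit laws are Normal, and Corollary 2 deduces that the resonance condition is exact. Proposition 4 shows that $V$ can be any closed set once either hypothesis is removed.

The closest results for a single stationary sequence concern the variance of its partial sums. Hardy and Littlewood (1924) and Deligiannidis and Utev (2013) characterize its growth through averages of the spectrum near 0. The latter authors also use a spectrum that is periodic on the logarithmic scale to show that convergence along powers of 2 is not enough. Our question involves sums of two different lengths, so it also sees the odd part of a cross spectrum and leads to a system of convolution equations. We solve the system with Wiener's Tauberian theorem. Related classical results are the two ray theorem of Loomis (1943) for positive harmonic functions and the arithmetical Tauberian theorems of Erdős and Ingham (1964). The function (10) below is known as the cross correlation of bivariate fractional Brownian motion with both indices $1/2$ [Lavancier, Philippe, and Surgailis (2009); Didier and Pipiras (2011)]. The products of random signs in the proof of Proposition 4 are a familiar device in counterexamples to the Central Limit Theorem (CLT); see Janson (1988) and Bradley and Pruss (2009).

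Section 2 states the results and then proves them. Appendices A.1 and A.2 contain the tools taken from harmonic analysis and probability.

**2. Results and Proofs.** Assumption (1) is in force throughout. Write $\mathrm i=\sqrt{-1}$, and let $\mathcal N_v$ be the centered Normal law with variance $v$.

**Definition** A coupling is *stationary* if the sequence of pairs $(X_{1,j},X_{2,j})$ is strictly stationary, and *Gaussian* if all the $X_{i,j}$ are jointly Normal. It is *asymptotically Gaussian* if every weak limit of $H_{n_1,n_2}$ along a sequence with $n_1,n_2\to\infty$ is bivariate Normal, possibly degenerate.

The last class contains the Gaussian couplings and, for arbitrary populations, all couplings given by a Gaussian copula [Lemma A.3].

For a stationary coupling, write $\operatorname{Corr}(X_{1,j},X_{2,k})=r(j-k)$. By (1) and the Cauchy-Schwarz inequality, this Toeplitz matrix is a contraction on $\ell^2$. Hence

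$$r(k)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{\mathrm ik\lambda}f(\lambda)\,d\lambda,\qquad |f|\le1,\qquad f(-\lambda)=\overline{f(\lambda)}.\tag{6}$$

We call $f$ the *cross spectrum* and set $f=0$ outside $[-\pi,\pi]$. Conversely, every such $f$ is the cross spectrum of a stationary Gaussian coupling, because the matrix with rows $(1,f)$ and $(\bar f,1)$ is nonnegative definite.

For $\delta>0$, with $0\log0=0$, let

$$h(\delta)=\frac{\delta\log\delta-(\delta-1)\log|\delta-1|}{\min(\delta,1)}.\tag{7}$$

Since $h(1/\delta)=-h(\delta)$ and $h'(\delta)=\log(\delta/(\delta-1))$ for $\delta>1$, the function $h$ is strictly increasing. Put $P_0=h$ and, for $\tau>0$,

$$P_\tau(\delta)=\frac{\delta^{z}-(\delta-1)_+^{z}}{1-(1-\delta)_+^{z}},\qquad z=1+\mathrm i\tau,\tag{8}$$

where $x_+^z=0$ for $x\le0$.

**Definition** A *resonance class* is a nonempty set of the form $\{\delta>0:P_\tau(\delta)=c\}$, where $\tau\ge0$ and $c\in\mathbb C$. A set of ratios is *resonant* if it lies in some resonance class.

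The classes with $\tau=0$ are the singletons, so a nonresonant set has at least two points.

**Proposition 1** Let the coupling be stationary, and suppose that $F_{n_1,n_2}$ converges, to some law, at each ratio in a nonresonant set $D$. Then there are real $a,b$ with $a^2+b^2\le1$ such that

$$\lim_{\epsilon\downarrow0}\frac1\epsilon\int_0^\epsilon f(\lambda)\,d\lambda=a-\mathrm ib,\tag{9}$$

and at every ratio $\delta$ the correlation $\rho_{n_1,n_2}$ converges to

$$\rho(\delta)=\frac{\min(\delta,1)}{\sqrt\delta}\Big(a+\frac b\pi h(\delta)\Big).\tag{10}$$

If the coupling is also asymptotically Gaussian, then at every ratio $\delta$,

$$F_{n_1,n_2}\to\mathcal N_{v(\delta)},\qquad v(\delta)=1-\frac{2\sigma_1\sigma_2\sqrt\delta}{\sigma_1^2+\delta\sigma_2^2}\,\rho(\delta).\tag{11}$$

**Corollary 1** If the coupling is stationary and $V$ is nonresonant, then $\rho_{n_1,n_2}\to0$ as $n_1,n_2\to\infty$, with no restriction on $n_1/n_2$. For a stationary, asymptotically Gaussian coupling, nonresonance of $V$ is equivalent to each of (3), (4), and

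$$\lim_{\epsilon\downarrow0}\frac1\epsilon\int_0^\epsilon f(\lambda)\,d\lambda=0.\tag{12}$$

**Remark 1** If $\sum|r(k)|<\infty$, then $f$ is continuous, (10) holds with $b=0$ by Lemma 2, and one ratio determines $\rho(\cdot)$. The second ratio is needed because of long range cross dependence. Consider the Gaussian coupling with $\sigma_1=\sigma_2$ and $f(\lambda)=\mathrm i\operatorname{sgn}\lambda$, for which $a=0$ and $b=-1$. Its sample means are independent in every balanced design. However, $v(2)=1+4\log2/(3\pi)$, so at the ratio 2 the nominal 5% two sided test has asymptotic size about 8.5%. //

**Proposition 2**

(a) Every resonance class is finite, and Lebesgue almost every pair of ratios is nonresonant.

(b) Two distinct ratios $\delta_1\le1\le\delta_2$ are resonant if and only if the nonzero numbers among
$$1-\delta_1,\qquad 1-1/\delta_2,\qquad \delta_1/\delta_2$$
are integer powers of a single number in $(0,1)$. In particular, for $\delta>1$, the pair $\{1,\delta\}$ is resonant if and only if $\log(\delta-1)/\log\delta$ is rational.

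(c) The set $\{1/2,1,2\}$ is a resonance class. Two distinct rational ratios $\delta_1\le1\le\delta_2$ are resonant only if both belong to it.

**Proposition 3** Fix any two populations with finite positive variances. The sets $V$ of their stationary, asymptotically Gaussian couplings are exactly $(0,\infty)$ and the intersections of one or more resonance classes. Each of these sets is attained by a coupling that is mixing in the sense of ergodic theory.

**Corollary 2** For the couplings of Proposition 3, validity at every ratio in $D$ guarantees (3) if and only if $D$ is nonresonant. In particular, for rational $\delta\ne1$, validity at 1 and $\delta$ guarantees (3) if and only if $\delta\notin\{1/2,2\}$.

**Remark 2** The exceptional role of the ratio 2 is visible in finite samples. Let $g(k)=\epsilon k\sin(2\pi\log_2|k|)$, $g(0)=0$, and $r(k)=g(k+1)-2g(k)+g(k-1)$. Then $r$ is odd, $r(k)=O(\epsilon/|k|)$, and $r(k+1)-r(k)=O(\epsilon/k^2)$. Splitting $\sum_{k\ge1}r(k)\sin k\lambda$ at $k=1/|\lambda|$ and summing the tail by parts shows that it is $O(\epsilon)$ uniformly in $\lambda$. For small $\epsilon>0$, therefore, $r$ defines a stationary Gaussian coupling. Summation gives

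$$\sqrt{n_1n_2}\,\rho_{n_1,n_2}=g(n_1)-g(n_2)-g(n_1-n_2).$$

Since $g(2k)=2g(k)$, the sample means are exactly independent in all the designs $(n,n)$, $(2n,n)$, and $(n,2n)$. In each design $(3\cdot2^l,2^l)$ their correlation is $\sqrt3\,\epsilon\sin(2\pi\log_23)\ne0$. //

**Remark 3** Larger classes exist. Let $\theta>1$ solve $\theta^3=\theta+1$; then also $\theta^5=\theta^4+1$. For $k=1,2,3,5$, the number $1-\theta^{-k}$ equals $\theta^{-5},\theta^{-3},\theta^{-2},\theta^{-1}$, respectively. By monotonicity it is a power of $\theta$ for no other $k\ge1$. By (21) below and Proposition 3, some stationary coupling has exactly nine valid ratios, namely $1,\theta^{\pm1},\theta^{\pm2},\theta^{\pm3},\theta^{\pm5}$. We do not know whether the sizes of the classes are bounded. For two ratios on the same side of 1, we also have no simplification of the exact criterion (8) comparable to Proposition 2(b). //

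**Proposition 4** Let both populations be Normal, and let $C$ be any relatively closed subset of $(0,\infty)$. Then $V=C$ for

(a) some stationary ergodic coupling with $r\equiv0$, and

(b) some Gaussian coupling.

Since $V$ is always closed, Proposition 4 characterizes the sets of valid ratios in both of these classes.

The proofs rest on four lemmas. Let $U$ be the set of ratios at which $\rho_{n_1,n_2}\to0$, and put

$$\widehat W_{n_1,n_2}=u_1Y^{(1)}_{n_1}-u_2Y^{(2)}_{n_2},\qquad u_i=\frac{\sigma_i/\sqrt{n_i}}{\sqrt{\sigma_1^2/n_1+\sigma_2^2/n_2}}.\tag{13}$$

**Lemma 1** For every coupling:

(a) $W_{n_1,n_2}-\widehat W_{n_1,n_2}\to0$ in probability as $n_1,n_2\to\infty$.

(b) If $F_{n_1,n_2}$ converges at a ratio, so does $\rho_{n_1,n_2}$. Moreover, $V\subset U$.

(c) If the coupling is asymptotically Gaussian and $\rho_{n_1,n_2}\to c$ along a sequence with $n_1,n_2\to\infty$, then $H_{n_1,n_2}$ converges along it to the Normal law with standard marginals and correlation $c$. In particular, $V=U$.

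(d) $V$ is closed in $(0,\infty)$, and (3) holds if and only if $V=(0,\infty)$.

For $\delta,t>0$ and $\phi\in L^\infty(\mathbb R)$, define

$$\kappa_\delta(x)=\frac{(e^{\mathrm i\delta x}-1)(e^{-\mathrm ix}-1)}{x^2},\qquad L_\delta\phi(t)=\frac1{2\pi\sqrt\delta}\int_{\mathbb R}\kappa_\delta(x)\phi(x/t)\,dx.\tag{14}$$

For a stationary coupling, let $\mathcal L$ be the set of weak* limits in $L^\infty(\mathbb R)$ of $f(\cdot/t_k)$ along sequences $t_k\to\infty$.

**Lemma 2** For a stationary coupling, the following are equivalent:

(i) $\rho_{n_1,n_2}\to c$ at the ratio $\delta$;

(ii) $L_\delta f(t)\to c$ as $t\to\infty$;

(iii) $L_\delta\phi\equiv c$ for every $\phi\in\mathcal L$.

Moreover, $\rho_{n_1,n_2}\to0$ whenever $n_1/n_2$ tends to 0 or $\infty$.

Let $K_\delta^\pm(y)=e^y\kappa_\delta(\pm e^y)$. These functions are integrable, with Fourier transforms

$$M_\delta^\pm(\tau)=\int_{\mathbb R}K^\pm_\delta(y)e^{-\mathrm i\tau y}\,dy=\int_0^\infty\kappa_\delta(\pm x)x^{-\mathrm i\tau}\,dx.$$

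**Lemma 3** The vector $M_\delta(\tau)=(M^+_\delta(\tau),M^-_\delta(\tau))\in\mathbb C^2$ is real analytic in $\tau\in\mathbb R$ and is never zero. The vectors $M_\delta(\tau)$ and $M_{\delta'}(\tau)$ are proportional if and only if $P_{|\tau|}(\delta)=P_{|\tau|}(\delta')$. Also,

$$M^\pm_\delta(0)=\min(\delta,1)\,(\pi\pm\mathrm ih(\delta)).\tag{15}$$

**Lemma 4** Let $D$ contain at least two ratios, and let $\phi\in L^\infty(\mathbb R)$ satisfy $L_\delta\phi\equiv0$ for all $\delta\in D$. If $D$ is nonresonant, then $\phi=0$. If $D$ is resonant, then $L_\delta\phi\equiv0$ for every $\delta$ in the intersection $D^*$ of the resonance classes containing $D$.

We prove the lemmas first.

<u>Proof of Lemma 1</u> (a) The quotient $(S_1^2/n_1+S_2^2/n_2)/(\sigma_1^2/n_1+\sigma_2^2/n_2)$ lies between $S_1^2/\sigma_1^2$ and $S_2^2/\sigma_2^2$, so it tends to 1 in probability. Since $u_1^2+u_2^2=1$,

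$$\widehat W_{n_1,n_2}^2\le\big(Y^{(1)}_{n_1}\big)^2+\big(Y^{(2)}_{n_2}\big)^2.\tag{16}$$

Thus $\widehat W$ is tight, and (a) follows.

(b) By the CLT, $(Y_n^{(i)})^2$ converges in law to a $\chi_1^2$ variable. Since it has mean 1, it is uniformly integrable, and by (16) so is $\widehat W^2$. Convergence of $F_{n_1,n_2}$ therefore implies that $E\widehat W^2=1-2u_1u_2\rho_{n_1,n_2}$ converges to the second moment of the limit. At any ratio, $u_1u_2$ has a positive limit. This proves (b).

(c) The family $H_{n_1,n_2}$ is tight, and the products $Y^{(1)}_{n_1}Y^{(2)}_{n_2}$ are uniformly integrable. Every limit point is thus Normal with standard marginals and correlation $c$. Together with (a) and (13), this gives $U\subset V$.

(d) Let $n_1/n_2\to\delta$, where $\delta$ is in the closure of $V$. For $\delta'\in V$ put $n_1'=\lceil\delta'n_2\rceil$, so that the law of $\widehat W_{n_1',n_2}$ tends to $\Phi$. For $m\le n$ we have $E(Y^{(1)}_n-Y^{(1)}_m)^2=2-2\sqrt{m/n}$. Hence $\limsup\|\widehat W_{n_1,n_2}-\widehat W_{n_1',n_2}\|_2$ tends to 0 as $\delta'\to\delta$, and $\delta\in V$.

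If $n_1/n_2$ tends to 0 or $\infty$, then one of $u_1,u_2$ tends to 0, and $F_{n_1,n_2}\to\Phi$ by the CLT. The last assertion follows by passing to subsequences on which $n_1/n_2$ converges in $[0,\infty]$. □

<u>Proof of Lemma 2</u> Summing two geometric series in (6) gives

$$\sqrt{n_1n_2}\,\rho_{n_1,n_2}=\frac1{2\pi}\int_{-\pi}^\pi\frac{(e^{\mathrm in_1\lambda}-1)(e^{-\mathrm in_2\lambda}-1)}{4\sin^2(\lambda/2)}f(\lambda)\,d\lambda.$$

The difference between $1/(4\sin^2(\lambda/2))$ and $1/\lambda^2$ is bounded on $[-\pi,\pi]$. Substituting $\lambda=x/n_2$, we obtain

$$\rho_{n_1,n_2}=L_{n_1/n_2}f(n_2)+O\big((n_1n_2)^{-1/2}\big).\tag{17}$$

The bound $|\kappa_\delta(x)|\le\min(2,\delta|x|)\min(2,|x|)/x^2$ gives $\|\kappa_\delta\|_1\le4\min(\delta,1)(2+|\log\delta|)$. This is $o(\sqrt\delta)$ at both 0 and $\infty$, which proves the last assertion.

The same bound shows that $\delta\mapsto\kappa_\delta$ is continuous in $L^1$. By (17), (i) is therefore equivalent to (ii) along the integers. Continuity of dilation in $L^1$ removes the restriction to integers.

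Finally, the unit ball of $L^\infty(\mathbb R)$ is weak* sequentially compact, and $f(\cdot/t_k)\to\phi$ implies $L_\delta f(tt_k)\to L_\delta\phi(t)$ for every $t>0$. Hence (ii) and (iii) are equivalent. □

<u>Proof of Lemma 3</u> The integrals $I^\pm(z)=\int_0^\infty\kappa_\delta(\pm x)x^{1-z}\,dx$ are holomorphic for $0<\operatorname{Re}z<2$, and $M^\pm_\delta(\tau)=I^\pm(1+\mathrm i\tau)$. For real $s$ and $0<\operatorname{Re}z<1$, the standard integral from the theory of stable laws reads

$$\int_0^\infty(e^{\mathrm isx}-1)x^{-1-z}\,dx=\Gamma(-z)\big(w^{-1}s_+^z+w(-s)_+^z\big),\qquad w=e^{\mathrm i\pi z/2}.$$

Apply it to the three terms of $x^2\kappa_\delta(x)=(e^{\mathrm i(\delta-1)x}-1)-(e^{\mathrm i\delta x}-1)-(e^{-\mathrm ix}-1)$. With $A(z)$ and $B(z)$ denoting the numerator and denominator in (8), the result is

$$\begin{pmatrix}I^+(z)\\I^-(z)\end{pmatrix}=-\Gamma(-z)\begin{pmatrix}w^{-1}&w\\w&w^{-1}\end{pmatrix}\begin{pmatrix}A(z)\\B(z)\end{pmatrix}.\tag{18}$$

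By analytic continuation, (18) holds for $0<\operatorname{Re}z<2$, $z\ne1$.

Let $z=1+\mathrm i\tau$ with $\tau\ne0$. Then $\Gamma(-z)\ne0$ and $B(z)\ne0$. The matrix in (18) does not depend on $\delta$, and its determinant is $-2\mathrm i\sin\pi z\ne0$. So $M_\delta(\tau)$ is nonzero, and two such vectors are proportional exactly when their quotients $A/B$ agree. This quotient is $P_\tau(\delta)$ for $\tau>0$ and $\overline{P_{|\tau|}(\delta)}$ for $\tau<0$.

At $z=1$ we have $w=\mathrm i$ and $A=B=\min(\delta,1)$, while $A'-B'=\min(\delta,1)h(\delta)$. Since $(z-1)\Gamma(-z)\to1$, letting $z\to1$ in (18) gives (15). The assertions for $\tau=0$ follow from (15). □

<u>Proof of Lemma 4</u> Put $\phi^\pm(y)=\phi(\pm e^{-y})$ and

$$G_\delta=K^+_\delta*\phi^++K^-_\delta*\phi^-,$$

so that $G_\delta(s)=2\pi\sqrt\delta\,L_\delta\phi(e^s)$. For $\delta,\delta'\in D$, let $\Delta=K^+_\delta*K^-_{\delta'}-K^-_\delta*K^+_{\delta'}$. Then

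$$\Delta*\phi^+=K^-_{\delta'}*G_\delta-K^-_\delta*G_{\delta'}=0,\qquad\Delta*\phi^-=K^+_\delta*G_{\delta'}-K^+_{\delta'}*G_\delta=0.$$

The Fourier transform of $\Delta$ is $\det(M_\delta,M_{\delta'})$. By Lemmas A.1 and 3, the Fourier transforms of $\phi^\pm$ are supported in

$$Z=\{\tau\in\mathbb R:P_{|\tau|}\text{ is constant on }D\}.$$

If $D$ is nonresonant, then $Z$ is empty and $\phi=0$.

In general $Z$ has no finite accumulation point, because for $\delta\ne\delta'$ the determinant is analytic and nonzero at $\tau=0$. Fix $\delta_0\in D^*$. Let $\psi$ be a Schwartz function whose Fourier transform has compact support containing at most one point of $Z$. We claim that $\psi*G_{\delta_0}=0$.

If the support misses $Z$, then $\psi*\phi^\pm=0$ and the claim is clear. If it contains $\tau\in Z$, then $\psi*\phi^\pm$ are bounded functions with Fourier transforms supported at $\tau$, so they equal $c^\pm e^{\mathrm i\tau s}$. For every $\delta$, therefore,

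$$\psi*G_\delta(s)=\big(c^+M^+_\delta(\tau)+c^-M^-_\delta(\tau)\big)e^{\mathrm i\tau s}.$$

The coefficient vanishes for $\delta\in D$. Since $\delta_0$ lies in the level set of $P_{|\tau|}$ that contains $D$, Lemma 3 shows that it vanishes for $\delta_0$ too. This proves the claim.

It follows that the Fourier transform of $G_{\delta_0}$ vanishes near every point. Hence the continuous function $G_{\delta_0}$ is zero. □

<u>Proof of Proposition 1</u> By Lemmas 1(b) and 2, there are constants $c_\delta$ such that $L_\delta\phi\equiv c_\delta$ for all $\delta\in D$ and $\phi\in\mathcal L$. Fix $\phi\in\mathcal L$. For every $u>0$, Lemma 4 applied to $\phi(\cdot/u)-\phi$ shows that this difference is zero. Thus $\phi$ is almost everywhere constant on each half line. By (6),

$$\phi(x)=a-\mathrm ib\operatorname{sgn}x,\qquad a^2+b^2\le1.$$

By (15), for every $\delta>0$ the function $L_\delta\phi$ is the constant (10). Since $h$ is injective, two of the numbers $c_\delta$ determine $a$ and $b$. So $\mathcal L$ has only one element, and $f(\cdot/t)\to\phi$ weak* as $t\to\infty$. Integrating over $[0,1]$ gives (9). Lemma 2 gives (10), and Lemma 1(a, c) gives (11). □

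<u>Proof of Proposition 2</u> Fix $\tau>0$, and note that $P_\tau(1)=1$ and $P_\tau(1/\delta)=1/P_\tau(\delta)$. For $\delta>1$, put

$$\ell=\tfrac12\log\frac\delta{\delta-1},\qquad Q=(\delta(\delta-1))^{\mathrm i\tau/2}.$$

Then

$$P_\tau(\delta)=Q\big(\cos\tau\ell+\mathrm i(2\delta-1)\sin\tau\ell\big),\qquad P_\tau'(\delta)=2\mathrm i(1+\mathrm i\tau)\,Q\sin\tau\ell.\tag{19}$$

Since $4\delta(\delta-1)=1/\sinh^2\ell$,

$$|P_\tau(\delta)|^2=1+\frac{\sin^2\tau\ell}{\sinh^2\ell}.\tag{20}$$

Thus $|P_\tau|\ge1$ on $[1,\infty)$ and $|P_\tau|\le1$ on $(0,1]$. Moreover, for $\delta\ne1$,

$$|P_\tau(\delta)|=1\iff\big(1-\min(\delta,1/\delta)\big)^{\mathrm i\tau}=1,\quad\text{and in that case }P_\tau(\delta)=\delta^{\mathrm i\tau}.\tag{21}$$

(b) If $\delta_1\le1\le\delta_2$ and $P_\tau(\delta_1)=P_\tau(\delta_2)$, both values must have modulus 1. By (21), equality therefore holds exactly when each nonzero number $x$ listed in (b) satisfies $x^{\mathrm i\tau}=1$, that is, when each is an integer power of $e^{-2\pi/\tau}$. As $\tau$ varies, this base runs through $(0,1)$.

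(c) Take $\tau=2\pi/\log2$. By (21), a ratio $\delta>1$ has $P_\tau(\delta)=1$ exactly when $\delta$ and $\delta-1$ are both powers of 2, that is, when $\delta=2$. So the class of 1 is $\{1/2,1,2\}$.

Now let $\delta_1\le1\le\delta_2$ be distinct, rational, and resonant. The nonzero numbers in (b) generate a cyclic group of positive rationals. Write its generator as $u/v<1$, in lowest terms. Each of $\delta_1$ and $1/\delta_2$ that differs from 1 has the form $(v^k-u^k)/v^k$ with $k\ge1$, and its numerator is prime to $uv$. The product $\delta_1/\delta_2$ equals $u^m/v^m$ for some $m\ge1$. Comparing numerators gives $u=1$ and $v^k-1=1$ for each factor. Each factor is therefore $1/2$.

(a) For finiteness, it suffices to consider a level set of $P_\tau$ in $(1,\infty)$. It has no accumulation point there, because $P_\tau$ is analytic and nonconstant. It is bounded, because (20) is always smaller than its limit $1+\tau^2$ as $\delta\to\infty$. If it accumulated at 1, the level would be 1, and (21) would give $\delta^{\mathrm i\tau}=1$ for $\delta$ arbitrarily close to 1. This is impossible, so the level set is finite.

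By (b), the resonant pairs with $\delta_1\le1\le\delta_2$ form a null set. By inversion it remains to consider $\delta_1,\delta_2>1$, and we may discard the null set on which $\ell_1/\ell_2$ is rational. Suppose that $P_\tau(\delta_1)=P_\tau(\delta_2)$. Neither $\sin\tau\ell_1$ nor $\sin\tau\ell_2$ vanishes, since by (20) both would vanish and $\ell_1/\ell_2$ would be rational.

If $P'_\tau(\delta_1)$ and $P'_\tau(\delta_2)$ were linearly dependent over $\mathbb R$, then (19) would give $Q_1=\pm Q_2$, and hence

$$|\cos\tau\ell_1|=|\cos\tau\ell_2|,\qquad(2\delta_1-1)|\sin\tau\ell_1|=(2\delta_2-1)|\sin\tau\ell_2|.$$

This forces $\delta_1=\delta_2$, which has been excluded. By the implicit function theorem, near each solution $(\tau,\delta_1,\delta_2)$ the solutions form a smooth curve parametrized by $\tau$. Countably many such curves cover all solutions, and their projections to the $(\delta_1,\delta_2)$ plane are null. □

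<u>Proof of Corollary 1</u> If $V$ is nonresonant, apply Proposition 1 with $D=V$. By Lemma 1(b), (10) vanishes at two ratios. Hence $a=b=0$, which is (12).

Assume (12). Testing against indicators of intervals shows that $f(\cdot/t)\to0$ weak*. By Lemma 2, $\rho_{n_1,n_2}\to0$ along every sequence with $n_1,n_2\to\infty$ on which $n_1/n_2$ converges in $[0,\infty]$. So the double limit is 0.

For an asymptotically Gaussian coupling, Lemma 1(c) now gives (4). By (13) and Lemma 1(a, d), (4) implies (3). Finally, (3) gives $V=(0,\infty)$, which is nonresonant by Proposition 2(a). □

<u>Proof of Proposition 3</u> Consider a stationary, asymptotically Gaussian coupling, so that $V=U$. If $V$ has at most one point, it is an intersection of singletons. If $V$ is nonresonant, then $V=(0,\infty)$ by Corollary 1. In the remaining case, Lemmas 2 and 4 give $L_\delta\phi\equiv0$ for all $\phi\in\mathcal L$ and $\delta\in V^*$. By Lemma 2 again, $V=V^*$.

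Conversely, let $R$ be one of the listed sets. We first find a bounded $\phi$ with $\phi(-x)=\overline{\phi(x)}$ such that

$$\lim_{t\to\infty}L_\delta\phi(t)=0\iff\delta\in R.\tag{22}$$

By (15), we can take $\phi=0$ for $R=(0,\infty)$, $\phi=1$ for $R=\emptyset$, and $\phi(x)=h(\delta_0)+\mathrm i\pi\operatorname{sgn}x$ for $R=\{\delta_0\}$.

Otherwise, since classes are finite, $R$ is the intersection of finitely many distinct classes $R_1,\dots,R_d$. Their parameters $\tau_1,\dots,\tau_d$ are positive and distinct, because $R$ has at least two points. By Lemma 3, there are constants $c_l^\pm$ such that

$$\beta_l(\delta)=c_l^+M_\delta^+(\tau_l)+c_l^-M^-_\delta(\tau_l)$$

vanishes exactly on $R_l$. Put $\phi_0(\pm x)=\sum_lc_l^\pm x^{-\mathrm i\tau_l}$ for $x>0$, and $\phi(x)=\phi_0(x)+\overline{\phi_0(-x)}$. Since $\kappa_\delta(-x)=\overline{\kappa_\delta(x)}$,

$$L_\delta\phi(t)=\frac1{\pi\sqrt\delta}\operatorname{Re}\sum_{l=1}^d\beta_l(\delta)\,t^{\mathrm i\tau_l}.$$

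This trigonometric sum in $\log t$ has mean square $\sum_l|\beta_l(\delta)|^2/(2\pi^2\delta)$, so (22) holds. In all cases we may rescale $\phi$ so that $|\phi|\le1$.

It remains to obtain the given populations. Choose nondecreasing $g_i$ such that $\mu_i+\sigma_ig_i(\xi)$ has the $i^{\rm th}$ population law when $\xi\sim\Phi$. Let $c_{i,q}$ be the coefficients of $g_i$ in the orthonormal Hermite basis. Then $\sum_{q\ge1}c_{i,q}^2=1$ and $c_{i,1}=E\xi g_i(\xi)>0$. If $\xi,\xi'$ are jointly Normal and standard with correlation $x$, Mehler's formula gives

$$Eg_1(\xi)g_2(\xi')=\sum_{q\ge1}c_{1,q}c_{2,q}x^q=\gamma x+e(x),$$

where $\gamma\in(0,1]$, $e$ is continuous, and $|e(x)|\le x^2$.

Let $\epsilon=\gamma/5$ and $s\in[-\epsilon,\epsilon]$. Let $\{\xi_{i,j}\}$ be the stationary Gaussian coupling of standard Normal populations with cross spectrum $\epsilon\phi+s$ on $[-\pi,\pi]$. Its cross correlations satisfy $\sum_kr_s(k)^2\le4\epsilon^2$, and only $r_s(0)$ depends on $s$. The coupling $X_{i,j}=\mu_i+\sigma_ig_i(\xi_{i,j})$ has cross spectrum $\gamma\epsilon\phi+\psi_s$, where

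$$\psi_s(\lambda)=\gamma s+\sum_ke(r_s(k))\exp(-\mathrm ik\lambda)$$

is continuous in $\lambda$. The real number $\psi_s(0)$ is continuous in $s$, and $|\psi_s(0)-\gamma s|\le4\epsilon^2<\gamma\epsilon$. Hence $\psi_s(0)=0$ for some $s$.

For this $s$, dominated convergence gives $L_\delta f(t)=\gamma\epsilon L_\delta\phi(t)+o(1)$. So $U=R$ by (22) and Lemma 2. The coupling is asymptotically Gaussian by Lemma A.3, whence $V=R$. It is mixing because it is a function of a stationary Gaussian sequence whose covariances tend to 0. □

<u>Proof of Corollary 2</u> If $D$ is nonresonant and $D\subset V$, then $V$ is nonresonant and Corollary 1 applies. If $D$ lies in a class $R$, Proposition 3 gives a coupling with $V=R$. This set is finite, so (3) fails. The last assertion follows from Proposition 2(c). □

<u>Proof of Proposition 4</u> We may take $\mu_i=0$. We construct standard Normal sequences $Z_{i,j}$ and put $X_{i,j}=\sigma_iZ_{i,j}$. Independent samples handle $C=(0,\infty)$, so assume that $C$ is a proper subset.

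Let $\mathcal P$ be the set of pairs of integers $p,q\ge2$ for which

$$J(p,q)=\Big[\frac{p-1}{q+1},\frac{p+1}{q-1}\Big]$$

is disjoint from $C$. If $\delta\notin C$, then $(\lfloor\delta q\rfloor,q)\in\mathcal P$ for large $q$. Let $(p_l,q_l)$, $l\ge1$, list each element of $\mathcal P$ infinitely often.

*The coupling for (a).* Let $\omega$ be a Haar distributed 2-adic integer, and let $\omega_l\in\{0,\dots,2^l-1\}$ be its residue modulo $2^l$. For $l\ge1$ and $k\in\mathbb Z$, consider the block

$$I_{l,k}=\{j\in\mathbb Z:k2^l<j+\omega_l\le(k+1)2^l\}.$$

Let $\chi_{l,k}$ equal $2^{-l/2}$ on the left half of $I_{l,k}$, $-2^{-l/2}$ on its right half, and 0 elsewhere. For each $\omega$, these Haar vectors form an orthonormal basis of $\ell^2(\mathbb Z)$.

Let $\xi_{l,k},\zeta_{l,k}$ be iid standard Normal and independent of $\omega$. Put

$$\eta_{l,k}=|\zeta_{l,k}|\operatorname{sgn}\big(\xi_{l,k-q_l}\,\xi_{l,k-q_l+p_l}\big),\tag{23}$$

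$$Z_{1,j}=\sum_{l,k}\xi_{l,k}\chi_{l,k}(j),\qquad Z_{2,j}=\sum_{l,k}\eta_{l,k}\chi_{l,k}(j).\tag{24}$$

In any nonempty finite product of the signs in (23) at a given level, the $\xi$ with the smallest index occurs exactly once. These signs are therefore iid and symmetric, and the $\eta_{l,k}$ are iid standard Normal. Given $\omega$, each sequence in (24) is thus iid standard Normal, and (1) holds. Changing the signs of all the $\xi_{l,k}$ negates the first sequence and fixes the second. Hence $r\equiv0$ and $EY^{(1)}_{n_1}(Y^{(2)}_{n_2})^2=0$.

To see stationarity and ergodicity, read $(\xi_{l,k},\zeta_{l,k})$ from position $(l,k2^l-\omega_l)$ of an iid array. Shifting $j$ in (24) then amounts to replacing $\omega$ by $\omega+1$ and shifting the array. So the coupling is a factor of the product of an ergodic rotation and a Bernoulli shift, and such a product is ergodic.

*Active levels.* Fix a design and condition on $\omega$. Write $T_i=\sum_{j=1}^{n_i}Z_{i,j}=\sum_lT_{i,l}$, where $T_{i,l}$ is the contribution of level $l$. The pairs $(T_{1,l},T_{2,l})$ are independent across $l$.

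At level $l$ we have $1\in I_{l,0}$. Define $m_i\ge0$ by $n_i\in I_{l,m_i}$. Since each Haar vector sums to 0, only the blocks $k=0$ and $k=m_i$ contribute to $T_{i,l}$. Each has a coefficient of modulus at most $2^{l/2}/2$, so

$$E(T_{i,l}^2\mid\omega)\le2^{l-1}.\tag{25}$$

Call the level *active* if $(m_1,m_2)=(p_l,q_l)$. At an active level,

$$n_1/n_2\in J(p_l,q_l)\qquad\text{and}\qquad n_1+n_2\ge(p_l+q_l-2)2^l.\tag{26}$$

We claim that $T_{1,l}$ and $T_{2,l}$ are independent at every inactive level. Dropping $l$, put $\varepsilon_k=\operatorname{sgn}\xi_k$ and $s_k=\varepsilon_{k-q}\varepsilon_{k-q+p}$. The moduli of the $\xi$'s and $\zeta$'s are independent of one another and of these signs. It therefore suffices to show that $(s_0,s_{m_2})$ is independent of $(\varepsilon_0,\varepsilon_{m_1})$.

The sign $s_0$ contains the factor $\varepsilon_{-q}$, which settles the case $m_2=0$. If $m_2\ge1$, that factor makes $s_0$ independent of $(\varepsilon_0,\varepsilon_{m_1},s_{m_2})$. Further, $s_{m_2}$ is independent of $(\varepsilon_0,\varepsilon_{m_1})$ unless $\{m_2-q,m_2-q+p\}=\{0,m_1\}$. This equality says that the level is active, and the claim follows.

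*Ratios in $C$ are valid.* Let $n_1/n_2\to\delta\in C$, and fix $N\ge1$. Only finitely many pairs in $\mathcal P$ have $p+q-2<N$, and their compact intervals $J(p,q)$ miss $\delta$. By (26), eventually, and for every $\omega$, all active levels satisfy $2^l\le(n_1+n_2)/N$.

Delete from $T_1$ and $T_2$ all levels satisfying this inequality. By (25), each deleted part has conditional variance at most $(n_1+n_2)/N$. Given $\omega$, the remaining parts are independent centered Normal variables, with variances within $(n_1+n_2)/N$ of $n_1$ and $n_2$, respectively. Letting $N\to\infty$ shows that $H_{n_1,n_2}\to\Phi\times\Phi$. Hence $\delta\in V$.

*Other ratios are not valid.* Let $\Lambda(x)$ be the distance from $x$ to the nearest integer. At an active level,

$$T_{1,l}=-d_0\xi_0+d_1\xi_p,\qquad T_{2,l}=-d_0\eta_0+d_2\eta_q,$$

where $d_0=2^{l/2}\Lambda(\omega_l/2^l)$ and $d_i=2^{l/2}\Lambda((n_i+\omega_l)/2^l)$. Here $\eta_0$ is independent of $(\xi_0,\xi_p)$, and $\eta_q=|\zeta_q|\operatorname{sgn}(\xi_0\xi_p)$. Consequently,

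$$E(T_{1,l}^2T_{2,l}\mid\omega)=-2(2/\pi)^{3/2}d_0d_1d_2\le0.\tag{27}$$

At an inactive level this moment is 0. Given $\omega$, each series $\sum_lT_{i,l}$ is Gaussian and so converges in $L^3$. Since the levels are independent and centered, $E(T_1^2T_2\mid\omega)$ is the sum of (27) over the active levels.

Let $\delta\notin C$. Choose $(p,q)\in\mathcal P$ with $x=\delta q-p\in[0,1)$. Let $l\to\infty$ through the levels with $(p_l,q_l)=(p,q)$, and take $n_2=q2^l$ and $n_1=\lfloor\delta n_2\rfloor$. Level $l$ is active whenever $0<\omega_l/2^l<1-x$. Since all terms (27) have the same sign, we may keep this level alone to get

$$\liminf\Big(-E\big(Y^{(1)}_{n_1}\big)^2Y^{(2)}_{n_2}\Big)\ge\frac{2(2/\pi)^{3/2}}{\delta q^{3/2}}\int_0^{1-x}\Lambda(y)^2\Lambda(x+y)\,dy>0.$$

Thus $E\widehat W^3=-3u_1^2u_2E(Y^{(1)}_{n_1})^2Y^{(2)}_{n_2}$ stays away from 0. By (16), $E\widehat W^4\le12$, so convergence to $\Phi$ would force $E\widehat W^3\to0$. Hence $\delta\notin V$, and (a) is proved.

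*The coupling for (b).* Use (24) with $\omega=0$. In place of (23), put $\eta_{l,q_l}=\xi_{l,p_l}$ and $\eta_{l,k}=\zeta_{l,k}$ for $k\ne q_l$. This coupling is Gaussian and satisfies (1). The two contributions of an inactive level are again independent, so $C\subset V$ as before. Also, $ET_1T_2$ is the sum of the nonnegative numbers $d_1d_2$ over the active levels.

For $\delta\notin C$, take $p,q,x$ and the levels $l$ as above, and fix $y\in(0,1)$ with $x+\delta y<1$. Put $n_2=\lfloor(q+y)2^l\rfloor$ and $n_1=\lfloor\delta n_2\rfloor$. Level $l$ is eventually active, and

$$\liminf\rho_{n_1,n_2}\ge\frac{\Lambda(y)\Lambda(x+\delta y)}{(q+y)\sqrt\delta}>0.$$

By Lemma 1(b), $\delta\notin V$. □

*A.1. Wiener's theorem.* The following form is used in the proof of Lemma 4.

**Lemma A.1** If $K\in L^1(\mathbb R)$, $\phi\in L^\infty(\mathbb R)$, and $K*\phi=0$, then the Fourier transform of $\phi$, as a tempered distribution, is supported in the zero set of the Fourier transform of $K$.

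<u>Proof of Lemma A.1</u> See Rudin (1991, Theorem 9.3). □

*A.2. Gaussian copulas.* The next lemma is due to Peccati and Tudor (2005).

**Lemma A.2** Fix positive integers $q_1,\dots,q_d$. Let $B_n$ be random vectors in $\mathbb R^d$ whose $k^{\rm th}$ coordinates belong to the Wiener chaos of order $q_k$ of a given Gaussian family. Suppose that the covariance matrix of $B_n$ converges to $\Sigma$ and that, for each $k$, the $k^{\rm th}$ coordinate converges in law to $\mathcal N_{\Sigma_{kk}}$. Then $B_n$ converges in law to the centered Normal distribution with covariance $\Sigma$.

<u>Proof of Lemma A.2</u> See Nourdin and Peccati (2012, Theorem 6.2.3). □

**Lemma A.3** Let $\{\xi_{i,j}\}$ be a Gaussian coupling of standard Normal populations, and let $g_1,g_2\in L^2(\Phi)$ be nonconstant. Then the coupling $X_{i,j}=g_i(\xi_{i,j})$ is asymptotically Gaussian.

<u>Proof of Lemma A.3</u> Let $\mathsf H_q$ be the orthonormal Hermite polynomials. For $q\ge1$, the variable $n_i^{-1/2}\sum_{j\le n_i}\mathsf H_q(\xi_{i,j})$ lies in the chaos of order $q$, and its law tends to $\Phi$ by the CLT. Given a sequence of designs along which $H_{n_1,n_2}$ converges, pass to a subsequence on which all covariances between these variables converge. By Lemma A.2, any finitely many of them then have a jointly Normal limit.

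Since each sample is iid, truncating the Hermite expansion of $g_i$ changes $Y^{(i)}_{n_i}$ by an amount whose $L^2$ norm does not depend on $n_i$ and tends to 0 as the order of truncation grows. The limit of $H_{n_1,n_2}$ is thus a weak limit of Normal laws, and so is Normal. □

## REFERENCES

Bradley, R. C. and Pruss, A. R. (2009). A strictly stationary, N-tuplewise independent counterexample to the central limit theorem. *Stochastic Process. Appl.* **119** 3300–3318.

Deligiannidis, G. and Utev, S. (2013). Variance of partial sums of stationary sequences. *Ann. Probab.* **41** 3606–3616.

Didier, G. and Pipiras, V. (2011). Integral representations and properties of operator fractional Brownian motions. *Bernoulli* **17** 1–33.

Erdős, P. and Ingham, A. E. (1964). Arithmetical Tauberian theorems. *Acta Arith.* **9** 341–356.

Hardy, G. H. and Littlewood, J. E. (1924). Solution of the Cesàro summability problem for power-series and Fourier series. *Math. Z.* **19** 67–96.

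Janson, S. (1988). Some pairwise independent sequences for which the central limit theorem fails. *Stochastics* **23** 439–448.

Lavancier, F., Philippe, A., and Surgailis, D. (2009). Covariance function of vector self-similar processes. *Statist. Probab. Lett.* **79** 2415–2421.

Loomis, L. H. (1943). The converse of the Fatou theorem for positive harmonic functions. *Trans. Amer. Math. Soc.* **53** 239–250.

Majumdar, R. and Majumdar, S. (2017a). On asymptotic standard normality of the two sample pivot. arXiv:1710.08051.

Majumdar, R. and Majumdar, S. (2017b). Necessary and sufficient condition for asymptotic normality of standardized sample means. arXiv:1710.07275.

Nourdin, I. and Peccati, G. (2012). *Normal Approximations with Malliavin Calculus.* Cambridge University Press.

Peccati, G. and Tudor, C. A. (2005). Gaussian limits for vector-valued multiple stochastic integrals. *Séminaire de Probabilités XXXVIII*, Lecture Notes in Math. **1857** 247–262. Springer.

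Rudin, W. (1991). *Functional Analysis*, 2nd ed. McGraw-Hill.
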